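\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\Ei}{E_0^{i-1}}
\newcommand{\toP}{\overset{P_0}{\longrightarrow}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\allowdisplaybreaks

\title[An order barrier for empirical $L^2$-distance tests]{An order barrier for empirical $L^2$-distance tests in the Cox--Ingersoll--Ross model}
\author{Claude}
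\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the empirical $L^2$-distance test of De Gregorio and Iacus, built on Kessler's quasi-likelihood of order $p\geq2$, for a Cox--Ingersoll--Ross process with Feller index $\nu>1$ observed $n$ times with step $\Delta_n\to0$, $n\Delta_n\to\infty$. For each $p$ and all but finitely many $\nu$, we find the necessary and sufficient condition on $\Delta_n$ for the $\chi^2$ limit. It follows that, for $\nu$ outside a locally finite set, every fixed order rejects a true null hypothesis with probability tending to one once $\liminf n\Delta_n^{2\nu-1}>0$. We also find the limit law at the critical rate. Exact critical values do not always repair the test. For every $\nu>1$ and all large $p$ there are designs with $n\Delta_n^p\to0$ and fixed alternatives at which its power tends to zero, while the power of the quasi-likelihood ratio test tends to one.
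\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a standard Brownian motion on a filtered probability space and let $X$ be the Cox--Ingersoll--Ross (CIR) process
\begin{equation}\label{sde}
\de X_t=(a-\kappa X_t)\de t+\sqrt{vX_t}\,\de W_t,\qquad X_0=x_0>0.
\end{equation}
The parameter is $\theta=(\alpha,v)$, where $\alpha=(a,\kappa)$. The data are $X_i:=X_{i\Delta_n}$, $0\leq i\leq n$, with $\Delta_n\to0$ and $t_n:=n\Delta_n\to\infty$. We wish to test
$$H_0:\theta=\theta_0\quad\text{vs}\quad H_1:\theta\neq\theta_0$$
when the Feller index $\nu:=2a_0/v_0$ is larger than one, so that $X$ never reaches zero.

For uniformly elliptic ergodic diffusions, Kessler \cite{kess} defined a quasi-likelihood of each order $p$ and proved that it gives an efficient estimator if $n\Delta_n^p\to0$. Adaptive versions appear in \cite{uy}, and likelihood ratio, Wald and Rao type tests in \cite{kitu,kawu}. De Gregorio and Iacus \cite{DGI} proposed the empirical $L^2$-distance statistic $T_{p,n}$, the sum of the squared one-step quasi-loglikelihood ratios between the estimator and $\theta_0$. (For independent data a similar sum occurs in Vuong \cite{vuong}.) They proved that $T_{p,n}$ has a $\chi^2$ limit if $n\Delta_n^p\to0$. Since $p$ is arbitrary, this theory reaches every polynomial sampling rate.

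The CIR process with $\nu>1$ is one of the two examples given in \cite{DGI}. It is stated there to satisfy the assumptions, and simulations with $p=2$ suggest that the $L^2$ test is more powerful than the quasi-likelihood ratio test. However, the diffusion coefficient in \eqref{sde} is neither Lipschitz nor bounded away from zero, so the general theorem does not apply.

The literature on the CIR process at high frequency provides sufficient conditions. Discretized maximum likelihood estimators are studied in \cite{bak}. Cheng, Hufnagel and Masuda \cite{chm} use the exact conditional mean and variance, and prove asymptotic normality for the stationary process with $\nu>5$ and no condition on the rate of $\Delta_n$. Local asymptotic normality for the drift was proved in \cite{bakt} for large $\nu$, and by Ning \cite{ning} for all $\nu>1$, again with no rate condition. Thus these results show no restriction on the design coming from the model itself. We know of no necessary condition for Kessler's higher order contrasts in this model.

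The aim of this paper is to determine how far the results of \cite{DGI} extend to \eqref{sde}. Let $k=[p/2]\geq1$. We prove the following.
\begin{itemize}
\item If $\nu<k+1$, then $T_{p,n}$ has its $\chi^2$ limit if and only if $n\Delta_n^{q}\to0$, where $q=(2k+1)\nu/(2k+2-\nu)$. This exponent \emph{decreases} with $k$. If $\nu\geq k+1$ the exponent is $2k+1$, with a logarithmic factor at $\nu=k+1$; here necessity is proved for all but at most $k$ values of $\nu$. Apart from these values, no order passes the barrier $n\Delta_n^{2\nu-1}\to0$.
\item At the critical rate with $\nu<k+1$, the limit of $T_{p,n}$ involves a stable variable, and it differs from the limit of the quasi-likelihood ratio statistic.
\item If $\nu<p(k+1)/(p+k)$, there are designs with $n\Delta_n^p\to0$ in which the exactly calibrated $L^2$ test has power tending to zero at an open set of fixed alternatives, while the exactly calibrated quasi-likelihood ratio test has power tending to one there.
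\end{itemize}
The cause is that Kessler's contrast is an expansion in $\Delta_n/X_{i-1}$, while for $n\Delta_n^\nu\to\infty$ the smallest observation has order $n^{-1/\nu}\ll\Delta_n$. We show that discarding the smallest observations removes the barrier. To describe their effect we use the classical point process approach to heavy-tailed sums \cite{dr,lwz}. Li and Ma \cite{lima} applied this approach to a CIR model in which the heavy tails come from a stable driving noise.

Section \ref{not} fixes the notation and the assumptions. Section \ref{ql} computes the contrast. The results are stated in Section \ref{test} and illustrated in Section \ref{ex}. All proofs are in Section \ref{proofs}.

\section{Notations and assumptions}\label{not}

We use the following notation.
\begin{itemize}
\item The integer $p\geq2$ is fixed and $k=[p/2]$. We write $\Delta$ for $\Delta_n$ and suppose $\Delta\leq1$. We set $\eta:=n^{-1/\nu}$.
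\item $P_\theta$ is the law of $X$, $P_0:=P_{\theta_0}$, and $\Ei$ is the expectation under $P_0$ given $X_0,\dots,X_{i-1}$.
\item $C$ and $c$ are positive constants which do not depend on $n$ or $i$.
\item A prime denotes transposition, $\be:=(1,0,0)'$ and $D_n:=\mathrm{diag}(t_n^{-1/2},t_n^{-1/2},n^{-1/2})$.
\item For a function of $\theta$, $\|\cdot\|$ is the $C^2$ norm on a fixed compact box in $(0,\infty)^3$ which contains the parameter space. Suprema over $\theta$ are taken on this box.
\end{itemize}
Three assumptions are in force throughout.
\begin{itemize}
\item[$C_1.$] The parameter space $\Theta=\Theta_\alpha\times\Theta_v$ is a compact subset of $(0,\infty)^3$ and $\theta_0\in\mathrm{Int}(\Theta)$.
\item[$C_2.$] $\nu>1$.
\item[$C_3.$] $\Delta_n\to0$ and $t_n\to\infty$.
\end{itemize}

We recall the transition law \cite{cir}. Put $\varsigma:=v_0/(2\kappa_0)$, $s_t:=\varsigma(1-e^{-\kappa_0t})$ and $s:=s_\Delta$. Given $X_0=x$, the variable $X_t/s_t$ is Gamma with unit scale and shape $\nu+N$, where $N$ is Poisson with mean $\tau=xe^{-\kappa_0t}/s_t$. Hence the Laplace transform and the density are
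\begin{align}
E_0[e^{-yX_t}|X_0=x]&=(1+ys_t)^{-\nu}\exp\Big(-\frac{yxe^{-\kappa_0t}}{1+ys_t}\Big),\label{lap}\\
\mathsf p_t(x,y)&=\frac{y^{\nu-1}}{s_t^\nu}e^{-\tau-y/s_t}\sum_{j\geq0}\frac{(\tau y/s_t)^j}{j!\,\Gamma(\nu+j)}.\label{dens}
\end{align}
The process is ergodic, with invariant law $\pi(\de x)=c_\pi x^{\nu-1}e^{-x/\varsigma}\de x$, where $c_\pi:=\varsigma^{-\nu}/\Gamma(\nu)$. The Fisher information is the positive definite matrix
$$I:=\begin{pmatrix}I_b&0\\0&1/(2v_0^2)\end{pmatrix},\qquad I_b:=\frac1{v_0}\int\begin{pmatrix}1/x&-1\\-1&x\end{pmatrix}\pi(\de x).$$

\section{Preliminaries on the quasi-likelihood function}\label{ql}

Let $z:=\kappa\Delta$, $w:=a\Delta/(2x)$ and
$$\rho(z):=\frac{1-e^{-z}}z,\qquad\rho_k(z):=\sum_{j=1}^k\frac{(-z)^{j-1}}{j!},\qquad H(z,w):=e^{-z}\rho(z)+w\rho(z)^2.$$
Under $P_\theta$ and given $X_{i-1}=x$, the mean of $X_i$ is $x+\Delta(a-\kappa x)\rho(z)$ and its variance is $v\Delta xH(z,w)$. The generator preserves the polynomials of degree at most two, so the It\^o--Taylor expansions of these moments are their power series in $\Delta$. Therefore the approximate mean of \cite{kess,DGI} is $r_k=x+\Delta(a-\kappa x)\rho_k(z)$, and the correction terms $\de_j(\alpha,x)$ and $\ee_j(\alpha,x)$ are the coefficients of $\Delta^j$ in $1/H$ and $\log H$. In other words,
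$$\Phi:=1+\sum_{j=1}^k\Delta^j\de_j,\qquad\Psi:=\sum_{j=1}^k\Delta^j\ee_j$$
are the Taylor polynomials of total degree $k$ in $(z,w)$ of $1/H$ and $\log H$. Up to a term free of $\theta$, the contrast of order $p$ is
\begin{equation}\label{contrast}
l_{p,n}(\theta):=\sum_{i=1}^n\ell_i(\theta),\qquad\ell_i(\theta):=\frac{(X_i-r_k)^2}{2v\Delta X_{i-1}}\,\Phi+\frac12\log v+\frac12\Psi,
\end{equation}
where $r_k,\Phi,\Psi$ are evaluated at $x=X_{i-1}$. Let $\hat\theta_{p,n}$ be any measurable minimizer of $l_{p,n}$ on $\Theta$.

\begin{remark}
The parameter used in \cite{DGI} is $(\kappa,a/\kappa,\sqrt v)$; the statistics below do not depend on this choice. For $p=2$, \cite{DGI} replaces $l_{2,n}$ by the Euler contrast, which is not treated here. We use \eqref{contrast} for every $p\geq2$, so that $l_{2,n}=l_{3,n}$.
\end{remark}

We shall see in Lemma \ref{step} that the leading bias of the drift score is $\Delta^{k+1}f(X_{i-1})$, where
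\begin{equation}\label{f}
f(x):=-\frac12\partial_\alpha(\de_{k+1}+\ee_{k+1})(\alpha_0,x)-\frac{(-\kappa_0)^k}{(k+1)!}\,\frac{a_0-\kappa_0x}{v_0x}\binom1{-x}.
\end{equation}
The coefficient of $w^{k+1}$ in $1/H+\log H$ is $(-1)^{k+1}k/(k+1)$. Hence
\begin{equation}\label{flead}
f(x)=\binom{b_k}0x^{-k-1}+\text{a combination of }x^{-k},\dots,x^0,x,\qquad b_k:=\frac k4\Big(-\frac{a_0}2\Big)^k\neq0.
\end{equation}
Suppose that $\nu>k+1$. For $j\leq k+1$ we have
$$\int\Big(\frac{a_0}{2x}\Big)^j\pi(\de x)=\kappa_0^j\mu_j(\nu),\qquad\mu_j(\nu):=\frac{(\nu/2)^j}{(\nu-1)\cdots(\nu-j)}.$$
Moreover $\int(a_0-\kappa_0x)\pi(\de x)=0$ and $a_0\int\frac{a_0-\kappa_0x}{v_0x}\pi(\de x)=\kappa_0\mu_1(\nu)$. So the components of $f$ satisfy the following: $a_0\pi(f_1)/\kappa_0^{k+1}$ and $\pi(f_2)/\kappa_0^k$ are rational functions of $\nu$ alone. We define the exceptional sets
$$\cN_k:=\{\nu>k+1:\pi(f)=0\},\qquad\cN:=\bigcup_{k\geq1}\cN_k.$$
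The first rational function is a combination of $\mu_1,\dots,\mu_{k+1}$, and by \eqref{flead} it has a pole at $k+1$. Its numerator is thus a nonzero polynomial of degree at most $k+1$ which vanishes at $0$. So $\cN_k$ has at most $k$ points, and $\cN$ is finite in every bounded interval. For $k=1$ we have $\de_2+\ee_2=\frac12(\frac a{2x}-\frac{3\kappa}2)^2$ and $\pi(f_2)=\frac34\kappa_0(\mu_1(\nu)-\frac32)<0$ for $\nu>2$. Hence $\cN_1$ is empty. We do not know whether $\cN$ is empty.

\section{Test statistics}\label{test}

The empirical $L^2$-distance statistic and the quasi-likelihood ratio statistic are
$$T_{p,n}:=\sum_{i=1}^n[\ell_i(\hat\theta_{p,n})-\ell_i(\theta_0)]^2,\qquad L_{p,n}:=2[l_{p,n}(\theta_0)-l_{p,n}(\hat\theta_{p,n})].$$
For $q>0$ let
$$M_n(q):=\begin{cases}n\Delta^q,&q<\nu,\\n\Delta^q\log n,&q=\nu,\\(\Delta n^{1/\nu})^q,&q>\nu,\end{cases}\qquad M_n:=M_n(k+1),\qquad\lambda_n:=\frac{M_n}{\sqrt{t_n}}.$$
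If $\nu=k+1$, then $\lambda_n^2=n\Delta^{2k+1}\log^2n$. Otherwise $\lambda_n$ is a positive power of $n\Delta^{q_k(\nu)}$, where
\begin{equation}\label{q}
q_k(\nu):=\begin{cases}2k+1,&\nu>k+1,\\[2pt]\dfrac{(2k+1)\nu}{2k+2-\nu}=\nu+\dfrac{\nu(\nu-1)}{2k+2-\nu},&\nu<k+1.\end{cases}
\end{equation}

\begin{theorem}\label{main}
Assume $C_1$--$C_3$ and $H_0$.
\begin{itemize}
\item[(i)] If $\lambda_n\to0$, then $T_{p,n}\tod\chi_3^2$.
\item[(ii)] If $\lambda_n\to\infty$ and $\nu\notin\cN_k$, then $T_{p,n}\toP\infty$.
\item[(iii)] If $\nu\notin\cN_k$, in particular if $\nu\leq k+1$, then $T_{p,n}\tod\chi_3^2$ only if $\lambda_n\to0$.
\end{itemize}
The same statements hold for $L_{p,n}$.
\end{theorem}

\begin{corollary}\label{barrier}
Assume $C_1$--$C_3$ and $H_0$.
\begin{itemize}
\item[(i)] If $\nu\notin\cN$ and $\liminf n\Delta_n^{2\nu-1}>0$, then $T_{p,n}\toP\infty$ for every fixed $p\geq2$.
\item[(ii)] For given $p$, the limit $T_{p,n}\tod\chi_3^2$ holds for all designs with $n\Delta_n^p\to0$ if and only if
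$$\nu\geq\frac{p(p+2)}{2p+1}\quad(p\text{ even}),\qquad\nu>\frac{p+1}2\quad(p\text{ odd}).$$
No value of $\nu$ is excluded here.
\end{itemize}
\end{corollary}

For integer $\nu$ the barrier is attained up to a factor $\log^2n$, by $k=\nu-1$. For other $\nu\notin\cN$ the best exponent is $\max_kq_k(\nu)$. As $k\to\infty$ the exponent falls to $\nu$.

We next describe the critical rate. For $\nu\geq k+1$ let $B:=(\pi(f)',0)'$ if $\nu>k+1$, and $B:=(b_kc_\pi/\nu)\be$ if $\nu=k+1$. For $\nu<k+1$ let $(\xi_j)$ be a Poisson process on $(0,\infty)$ with intensity $c_\pi\xi^{\nu-1}\de\xi$, with independent Gamma marks $G_j$ of shape $\nu$ and unit scale. Define
$$\psi(g):=\frac12\Big(-\frac{a_0}2\Big)^k\Big[\frac k{2\nu}(g-\nu)^2-(g-\nu)\Big],\qquad\cS:=\sum_j\frac{\psi(G_j)}{\xi_j^{k+1}},\qquad\cV:=\sum_j\frac{\psi(G_j)^2}{\xi_j^{2k+2}}.$$
Both series converge absolutely almost surely, since $\int_1^\infty\xi^{\nu-k-2}\de\xi<\infty$. The variable $\cS$ is nondegenerate and stable with index $\nu/(k+1)$, so it has no atoms. Let $Z\sim N_3(0,I)$ be independent of $(\cS,\cV)$.

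\begin{theorem}\label{critical}
Assume $C_1$--$C_3$, $H_0$ and $\lambda_n\to\lambda\in(0,\infty)$.
\begin{itemize}
\item[(i)] If $\nu\geq k+1$, then $T_{p,n}$ and $L_{p,n}$ converge in law to the noncentral $\chi_3^2(\lambda^2B'I^{-1}B)$.
\item[(ii)] If $\nu<k+1$ and $U:=-I^{-1}(Z+\lambda\cS\be)$, then
$$(L_{p,n},T_{p,n})\tod\big(U'IU,\ U'IU+\lambda^2\cV(\be'U)^2\big).$$
\end{itemize}
\end{theorem}

One may hope to avoid these problems by taking the critical value from the null distribution, as is done by simulation in \cite{DGI}. Fix a level $\gamma\in(0,1)$, let $c_n^T:=\inf\{y:P_0(T_{p,n}>y)\leq\gamma\}$, and define $c_n^L$ in the same way. Put
$$\Lambda_n:=\frac{M_n^2}{t_n+M_n}.$$

\begin{theorem}\label{power}
Assume $C_1$--$C_3$, $\nu<k+1$ and $n\Delta_n^p\to0$. Let $\theta_1\in\mathrm{Int}(\Theta)$ be a fixed alternative with $v_1\neq v_0$ and Feller index $\nu_1>\nu$.
\begin{itemize}
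\item[(i)] If $\Lambda_n=o(n)$, then $P_{\theta_1}(L_{p,n}>c_n^L)\to1$.
\item[(ii)] If $\Lambda_n=o(\sqrt n)$, then $P_{\theta_1}(T_{p,n}>c_n^T)\to1$.
\item[(iii)] If $\sqrt n+(\Delta_nn^{1/\nu_1})^{k+1}=o(\Lambda_n)$, then $P_{\theta_1}(T_{p,n}\geq c_n^T)\to0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{reversal}
Assume $C_1$ and $1<\nu<p(k+1)/(p+k)$. There is $r\in(1/p,1)$ such that, for $\Delta_n=n^{-r}$, every level $\gamma$ and every $\theta_1$ as in Theorem \ref{power},
$$P_{\theta_1}(T_{p,n}\geq c_n^T)\to0,\qquad P_{\theta_1}(L_{p,n}>c_n^L)\to1.$$
\end{corollary}

The last result shows that the barrier is due only to the observations near zero, since the standard device of trimming removes it.

\begin{theorem}\label{trim}
Assume $C_1$--$C_3$, $H_0$ and $n\Delta_n^{2k+1}\to0$. Let $\epsilon_n>0$ tend to zero so slowly that $n\Delta_n^{2k+1}\epsilon_n^{-2k}\to0$. If only the indices with $X_{i-1}>\epsilon_n$ are kept in the contrast and in the two statistics, then both statistics converge in law to $\chi_3^2$.
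\end{theorem}

\section{Examples}\label{ex}

The table lists the ranges in Corollaries \ref{barrier}(ii) and \ref{reversal}.

\begin{center}
\begin{tabular}{lccccc}
\hline
&$p=2$&$p=3$&$p=4$&$p=5$&$p=6$\\
\hline
$\chi^2$ limit whenever $n\Delta_n^p\to0$&$\nu\geq8/5$&$\nu>2$&$\nu\geq8/3$&$\nu>3$&$\nu\geq48/13$\\
Corollary \ref{reversal} applies&$\nu<4/3$&$\nu<3/2$&$\nu<2$&$\nu<15/7$&$\nu<8/3$\\
\hline
\end{tabular}
\end{center}

\begin{itemize}
\item Let $\nu=5/2$. Then $q_1=3$, $q_2=25/7$, $q_3=35/11$, and the later exponents are smaller still. For $\Delta_n=n^{-3/10}$ we have $n\Delta_n^p\to0$ for all $p\geq4$. Yet the $\chi^2$ limit holds only for $p=4,5$, and for every other $p$ the size of the $\chi^2$ test tends to one. For $\Delta_n=n^{-1/4}$ the size tends to one for every $p$.
\item Let $\nu=6/5$, $p=3$ and $\Delta_n=n^{-1/2}$. Then $\Lambda_n\sim M_n=n^{2/3}$. At every interior alternative $(\alpha_0,v_1)$ with $v_1<v_0$, the exactly calibrated $L^2$ and quasi-likelihood ratio tests have limiting powers $0$ and $1$.
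\item The CIR simulations in \cite{DGI} have $p=2$ and $\nu=32$. Our results do not contradict them.
\end{itemize}

\section{Proofs}\label{proofs}

We work under $P_0$ unless otherwise stated. All arguments remain valid along subsequences. We often use Lenglart's inequality without mention: for adapted $Y_i\geq0$ and $y_1,y_2>0$,
$$P_0\Big(\sum Y_i\geq y_1\Big)\leq\frac{y_2}{y_1}+P_0\Big(\sum\Ei Y_i\geq y_2\Big),$$
and the square of a martingale is controlled in the same way by the sum of its conditional variances.

\begin{lemma}\label{marg}
\begin{itemize}
\item[(a)] $\sup_tE_0X_t^q<\infty$ for $q>0$. For $y>0$, $\sup_tE_0e^{-yX_t}\leq Cy^{-\nu}$ and $\sup_tP_0(X_t\leq y)\leq Cy^\nu$.
\item[(b)] If $\phi$ is measurable and $|\phi(x)|\leq C(x^{-r}+x^q)$ with $0\leq r<\nu$ and $q\geq0$, then $n^{-1}\sum\phi(X_{i-1})\toP\pi(\phi)$.
\item[(c)] For $y\geq1$, the average $\mathcal L_n(y):=n^{-1}(1+\varsigma y)^\nu\sum e^{-yX_{i-1}}$ satisfies
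$$E_0|\mathcal L_n(y)-1|\leq C\big[(y^\nu/n)^{1/2}+(n\Delta^\nu)^{-1/2}+t_n^{-1}\big].$$
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{lap}, the $j$-th cumulant of $X_t$ given $X_0=x$ is
\begin{equation}\label{cum}
(j-1)!\,\big(\nu s_t^j+jxe^{-\kappa_0t}s_t^{j-1}\big),
\end{equation}
which bounds the moments. With $d=s_t+1/y$ we have $y^\nu E_0e^{-yX_t}=d^{-\nu}\exp(-x_0e^{-\kappa_0t}/d)$. This is at most $s_1^{-\nu}$ for $t\geq1$ and at most $\sup_{d>0}d^{-\nu}e^{-c/d}$ for $t\leq1$. Since $P_0(X_t\leq y)\leq eE_0e^{-X_t/y}$, (a) follows.

By (a), the terms with $(i-1)\Delta<1$ contribute $O(1/t_n)$ in $L^1$ to the averages in (b) and (c). As $\Gamma(\nu+j)\geq\Gamma(\nu)j!$, formula \eqref{dens} gives $\mathsf p_1(x_0,y)\leq Cy^{\nu-1}e^{-y/s_1+C\sqrt y}$. Because $s_1<\varsigma$, the law of the process at time one is at most $C\pi$. By the Markov property it is enough to prove (b) and (c) for the stationary process.

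In that case the $L^1$ distance between the average in (b) and $t_n^{-1}\int_0^{t_n}\phi(X_t)\de t$ is at most $\sup_{t\leq\Delta}E|\phi(X_t)-\phi(X_0)|$. This tends to zero, as one sees by approximating $\phi$ in $L^1(\pi)$ by bounded continuous functions. The ergodic theorem gives (b). Finally, \eqref{lap} yields
$$Ee^{-yX_0-yX_t}=\big[(1+\varsigma y)^2-(\varsigma y)^2e^{-\kappa_0t}\big]^{-\nu}.$$
So $(1+\varsigma y)^\nu e^{-yX_t}$ has mean one and variance at most $Cy^\nu$, and its covariance at lag $t$ is at most $(1-e^{-\kappa_0t})^{-\nu}-1\leq Ct^{-\nu}$. Since $\sum_{j\geq1}(j\Delta)^{-\nu}\leq C\Delta^{-\nu}$, we get (c).
\end{proof}

All remainders will be measured by
$$\omega_i:=\Delta\frac{(1+X_{i-1})^2}{X_{i-1}}.$$

\begin{lemma}\label{sums}
\begin{itemize}
\item[(a)] $\sum\omega_i=O_P(t_n)$ and $\sum\omega_i^{3/2}1_{\{\omega_i\leq1\}}=o_P(t_n)$. If $\max_iP_0(A_{n,i})\to0$, then $\sum\omega_i1_{A_{n,i}}=o_P(t_n)$.
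\item[(b)] $\max_i\omega_i=O_P(\Delta n^{1/\nu})$, and $\sum\omega_i^q=O_P(M_n(q))$ for $q>0$. If $\nu<k+1$ and $0<K\eta\leq1/2$, then, with $C$ independent of $K$,
\begin{equation}\label{tail}
E_0\sum\omega_i^{k+1}1_{\{X_{i-1}>K\eta\}}\leq CK^{\nu-k-1}M_n.
\end{equation}
\item[(c)] If $n\Delta^\nu\to\infty$, then $(n\log n)^{-1}\sum X_{i-1}^{-\nu}\toP c_\pi/\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{marg}(a), $P_0(\omega_i/\Delta>y)\leq Cy^{-\nu}$. This gives the bound on the maximum. It also shows that $\omega_i/\Delta$ is bounded in $L^r$ for $1<r<\min(\nu,3/2)$, which gives (a). For $y\leq1/2$, the same lemma bounds $E_0(\omega_i/\Delta)^q1_{\{X_{i-1}>y\}}$ by $C$, $C\log(1/y)$ or $Cy^{\nu-q}$, according as $q<\nu$, $q=\nu$ or $q>\nu$. Taking $y=K\eta$ gives \eqref{tail}. It also gives the rest of (b), because $P_0(\min_iX_{i-1}\leq K\eta)\leq CK^\nu$ is small for small $K$.

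For (c), write
$$\frac{\Gamma(\nu)}n\sum X_{i-1}^{-\nu}=\int_0^\infty y^{\nu-1}\,\frac1n\sum e^{-yX_{i-1}}\,\de y.$$
The integral over $(0,1)$ is bounded. By Lemma \ref{marg}(c), the integral over $(1,1/\eta)$ is $\varsigma^{-\nu}\nu^{-1}\log n+o_P(\log n)$. On the event $\{\min_iX_{i-1}>K\eta\}$ we have $e^{-yX_{i-1}}\leq e^{-yK\eta/2}e^{-yX_{i-1}/2}$. So on this event the remaining integral has expectation at most $C\int_1^\infty e^{-Ky/2}\de y/y$. Hence it is $O_P(1)$.
\end{proof}

We now expand a single term of the contrast. With $x=X_{i-1}$ and $\delta:=\alpha-\alpha_0$, put
$$u_i:=\frac\Delta x,\qquad\varepsilon_i:=\frac{X_i-\Ei X_i}{\sqrt{v_0\Delta x}},\qquad g_i:=\sqrt{u_i}\binom1{-x},\qquad h_i(\alpha):=\frac{au_i-3\kappa\Delta}2.$$
The numbers $\Delta$, $u_i$ and $|g_i|^2$ are at most $\omega_i$. We write $|Y|_q:=(\Ei|Y|^q)^{1/q}$. By \eqref{cum}, the $j$-th conditional cumulant of $\varepsilon_i$ is $O(u_i^{j/2}+u_i^{j/2-1})$ for $j\geq2$. Therefore $|\varepsilon_i|_q\leq C_q(1+\omega_i)^{1/2}$, and on $\{\omega_i\leq1\}$
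\begin{equation}\label{mom}
\Ei\varepsilon_i^2=1+O(\omega_i),\qquad\Ei\varepsilon_i^3=O(\omega_i^{1/2}),\qquad\Ei\varepsilon_i^4=3+O(\omega_i).
\end{equation}
Let $\zeta_i(\theta):=D_n\partial_\theta\ell_i(\theta)$, $\zeta_i:=\zeta_i(\theta_0)$, and
$$F_i:=\sup_\theta\big(|\zeta_i(\theta)|+|\partial_\theta\zeta_i(\theta)|\big),\qquad\zeta_i^0:=D_n\Big(-\frac{\varepsilon_ig_i'}{\sqrt{v_0}},\ \frac{1-\varepsilon_i^2}{2v_0}\Big)'.$$

\begin{lemma}\label{step}
We have
\begin{equation}\label{one}
\ell_i(\theta)=\frac{v_0\varepsilon_i^2}{2v}+\frac{\log v}2-\frac{\sqrt{v_0}}v\varepsilon_ig_i'\delta+\frac{(g_i'\delta)^2}{2v}+\frac{h_i(\alpha)}2\Big(1-\frac{v_0}v\varepsilon_i^2\Big)+R_i(\theta),
\end{equation}
where $\big|\|R_i\|\big|_q\leq C_q(\omega_i^{3/2}+\omega_i^{k+1})$ for $q\geq1$. Moreover
\begin{gather}
|F_i|_q\leq C_qt_n^{-1/2}(\omega_i^{1/2}+\omega_i^{k+1}),\qquad|\zeta_i-\zeta_i^0|_q\leq C_qt_n^{-1/2}(\omega_i+\omega_i^{k+1}),\label{env}\\
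\Ei\partial_\alpha\ell_i(\theta_0)=\Delta^{k+1}f(X_{i-1})+O(\Delta\omega_i^{k+1}),\qquad|\Ei\partial_\theta\ell_i(\theta_0)|\leq C\omega_i^{k+1}.\label{bias}
\end{gather}
\end{lemma}

\begin{proof}
We drop the index $i$. With $z_0=\kappa_0\Delta$ and $m(\alpha):=g'(\rho(z_0)\alpha_0-\rho_k(z)\alpha)$, definition \eqref{contrast} reads
$$\ell(\theta)=\frac{(\sqrt{v_0}\,\varepsilon+m)^2}{2v}\Phi+\frac{\log v}2+\frac\Psi2.$$
The linear part of $H$ is $w-3z/2=h$. Thus
$$\|\Phi-1\|\leq C(\omega+\omega^k),\qquad\|\Phi-1+h\|+\|\Psi-h\|\leq C\sum_{j=2}^k\omega^j,$$
where the sum is empty for $k=1$. Also $\|m\|\leq C\omega^{1/2}$ and $\|m+g'\delta\|\leq C\Delta\omega^{1/2}$. Now
$$2vR=v_0\varepsilon^2(\Phi-1+h)+v(\Psi-h)+(2\sqrt{v_0}\varepsilon+m)m(\Phi-1)+(2\sqrt{v_0}\varepsilon+m-g'\delta)(m+g'\delta).$$
The conditional norm of each term is bounded by powers of $\omega$ with exponents in $[3/2,k+1]$. This proves \eqref{one}. Differentiating \eqref{one} and using $n^{-1/2}\leq t_n^{-1/2}\min(1,\omega^{1/2})$ gives \eqref{env}.

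Since $\Ei\varepsilon^2=H$ at $\theta_0$, we have at that point
$$\Ei\partial_\alpha\ell=\frac{H\partial_\alpha\Phi+\partial_\alpha\Psi}2+\frac{m\,\partial_\alpha m}{v_0}\Phi+\frac{m^2}{2v_0}\partial_\alpha\Phi,\qquad\Ei\partial_v\ell=\frac{1-H\Phi}{2v_0}-\frac{m^2\Phi}{2v_0^2}.$$
Let $\mathcal D$ be either $a\partial_a=w\partial_w$ or $\kappa\partial_\kappa=z\partial_z$. It preserves the total degree in $(z,w)$, and
$$H\mathcal D\Phi+\mathcal D\Psi=H\mathcal D(\Phi-1/H)+\mathcal D(\Psi-\log H).$$
The right side shows that this function has no terms of degree at most $k$, and that its part of degree $k+1$ is $-\Delta^{k+1}\mathcal D(\de_{k+1}+\ee_{k+1})$. The left side shows that it is a polynomial in $w$ of degree at most $k+1$ with coefficients entire in $z$. So the higher terms are $O(\sum_{j\leq k+1}z^{k+2-j}w^j)=O(\Delta\omega^{k+1})$, uniformly in $x>0$. In the same way $1-H\Phi=O(\omega^{k+1})$. Finally,
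$$m(\alpha_0)=\frac{(-z_0)^k}{(k+1)!}g'\alpha_0+O(\Delta^{k+1}\omega^{1/2}),\qquad\partial_\alpha m=-g+O(\Delta\omega^{1/2}).$$
Hence the terms containing $m^2$ are $O(\Delta\omega^{k+1})$, and $m\,\partial_\alpha m\,\Phi/v_0$ equals $\Delta^{k+1}$ times the second term of \eqref{f}, up to the same error. This proves \eqref{bias}.
\end{proof}

Given $0\leq\epsilon_n\to0$, let $\cJ:=\{i\leq n:X_{i-1}>\epsilon_n\}$. We denote by $l_\cJ$, $\hat\theta_\cJ$, $L_\cJ$, $T_\cJ$ the contrast, the estimator and the statistics computed from $\cJ$, and we put
$$S_\cJ:=\sum_\cJ\zeta_i,\qquad\Sigma_\cJ:=\sum_\cJ\zeta_i\zeta_i',\qquad\Omega_\cJ:=\sum_\cJ\omega_i^{k+1},\qquad U_\cJ:=D_n^{-1}(\hat\theta_\cJ-\theta_0).$$
For $\epsilon_n=0$ we write $S_n,\Sigma_n,\Omega_n,U_n$. Note that $\Omega_n=O_P(M_n)$ and $|\cJ|/n\toP1$. Let $\Xi(v):=\frac12(v_0/v+\log v)$ and $\bar h(\alpha):=\frac12\int(a/x-3\kappa)\pi(\de x)$.

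\begin{lemma}\label{expand}
We have
\begin{equation}\label{global}
l_\cJ(\theta)=|\cJ|\,\Xi(v)+\frac{A_n}v+\frac{t_n}2\Big[\frac{v_0}v\delta'I_b\delta+\bar h(\alpha)\Big(1-\frac{v_0}v\Big)\Big]+R^{(1)}(\theta)+R^{(2)}(\theta).
\end{equation}
Here $A_n=O_P(\sqrt n+t_n)$ is free of $\theta$, $\|R^{(1)}\|=o_P(t_n)$, and $\|R^{(2)}\|\leq\sum_\cJ Y_i$ for adapted $Y_i\geq0$ with $\Ei Y_i\leq C\omega_i^{k+1}$, where $C$ does not depend on $(\epsilon_n)$. Consequently:
\begin{itemize}
\item[(a)] if $\Omega_\cJ=o_P(n)$, then $l_\cJ(\theta)/n\toP\Xi(v)$ uniformly and $\hat v_\cJ\toP v_0$;
\item[(b)] if $\Omega_\cJ=o_P(t_n)$, then $\hat\theta_\cJ\toP\theta_0$, $U_\cJ=-(I^{-1}+o_P(1))S_\cJ$ and $L_\cJ=U_\cJ'(I+o_P(1))U_\cJ$;
\item[(c)] in all cases, $\sup_\theta|D_n\partial_\theta^2l_{p,n}(\theta)D_n|=O_P(1+M_n/t_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $R^{(2)}$ be the sum of $\ell_i-\Xi$ over the $i\in\cJ$ with $\omega_i>1$. Its bound follows from \eqref{one}. For sums over the remaining $i\in\cJ$, we use \eqref{mom} to bound conditional means and variances. With Lemmas \ref{marg}(b) and \ref{sums}(a) this gives
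\begin{gather*}
\sum(\varepsilon_i^2-1)=O_P(\sqrt n+t_n),\qquad\sum\varepsilon_ig_i=O_P(\sqrt{t_n}),\qquad\sum(u_i,\Delta)(\varepsilon_i^2-1)=o_P(t_n),\\
\sum g_ig_i'=t_nv_0I_b+o_P(t_n),\qquad\Big\|\sum h_i-t_n\bar h\Big\|=o_P(t_n),\qquad\sum\|R_i\|=o_P(t_n).
\end{gather*}
Summing \eqref{one} proves \eqref{global}. Statements (a) and (c) follow, since $\Xi$ has its unique minimum at $v_0$.

For (b) we use the two-step argument of \cite{kess}. By (a) and \eqref{global}, the inequality $l_\cJ(\hat\alpha_\cJ,\hat v_\cJ)\leq l_\cJ(\alpha_0,\hat v_\cJ)$ gives $(\hat\alpha_\cJ-\alpha_0)'I_b(\hat\alpha_\cJ-\alpha_0)=o_P(1)$. So $\hat\theta_\cJ$ is consistent, and $\partial_\theta l_\cJ(\hat\theta_\cJ)=0$ with probability tending to one. By \eqref{global}, $D_n\partial_\theta^2l_\cJ D_n\toP I$ uniformly on the segment from $\theta_0$ to $\hat\theta_\cJ$; the mixed block is $O_P(\sqrt\Delta)$. Taylor's formula completes the proof.
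\end{proof}

The next lemma will be used when the estimator may be inconsistent.

\begin{lemma}\label{coerc}
There is $c>0$ such that, with probability tending to one,
$$\sum_{i=1}^n[\ell_i(\theta)-\ell_i(\bar\theta)]^2\geq c\,|D_n^{-1}(\theta-\bar\theta)|^2\quad\text{for all }\theta,\bar\theta\in\Theta.$$
\end{lemma}

\begin{proof}
Keep only the indices with $x=X_{i-1}\in[1,2]$, for which $\omega_i\leq C\Delta$. By \eqref{one}, $\ell_i(\theta)=\phi(\theta)'V_i+\tilde R_i(\theta)$, where $\Ei\|\tilde R_i\|^2\leq C\Delta^2$ and
$$V_i:=\big(1,\ \varepsilon_i^2,\ \varepsilon_ix^{-1/2},\ -\varepsilon_ix^{1/2}\big)',\qquad\phi(\theta):=\Big(\frac{\log v}2,\ \frac{v_0}{2v},\ -\frac{\sqrt{v_0\Delta}}v\delta'\Big)'.$$
The entries of $V_iV_i'$ have bounded conditional variances. So by \eqref{mom} and Lemma \ref{marg}(b), $n^{-1}\sum V_iV_i'$ converges to the block diagonal matrix with the positive definite blocks
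$$\pi([1,2])\begin{pmatrix}1&1\\1&3\end{pmatrix},\qquad\int_1^2\begin{pmatrix}1/x&-1\\-1&x\end{pmatrix}\pi(\de x).$$
Furthermore $n|\phi(\theta)-\phi(\bar\theta)|^2\geq c|D_n^{-1}(\theta-\bar\theta)|^2$, while
$$\sum[\tilde R_i(\theta)-\tilde R_i(\bar\theta)]^2\leq O_P(n\Delta^2)|\theta-\bar\theta|^2\leq O_P(\Delta)|D_n^{-1}(\theta-\bar\theta)|^2.$$
The triangle inequality gives the claim.
\end{proof}

The main step is the limit of the score and of its quadratic variation. Define the bulk of the sample and its martingale by
$$\cB:=\{i\leq n:\omega_i\leq\sqrt\Delta\},\qquad Z_n:=\sum_\cB(\zeta_i-\Ei\zeta_i).$$

\begin{proposition}\label{score}
We always have $S_n=O_P(1+\lambda_n)$ and $\sum F_i^2=O_P(1+\lambda_n^2)$, and $Z_n\tod Z$.
\begin{itemize}
\item[(a)] If $\Omega_\cJ=o_P(\sqrt{t_n})$, then $S_\cJ\tod Z$, $\Sigma_\cJ\toP I$ and $\sum_\cJ F_i^2=O_P(1)$.
\item[(b)] If $\liminf\lambda_n>0$ and $\nu\geq k+1$, then $S_n=Z_n+\lambda_n(B+o_P(1))$ and $\Sigma_n=I+o_P(\lambda_n^2)$.
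\item[(c)] If $\liminf\lambda_n>0$ and $\nu<k+1$, then
$$\Big(Z_n,\ \frac{S_n-Z_n}{\lambda_n},\ \frac{\Sigma_n-I}{\lambda_n^2}\Big)\tod(Z,\ \cS\be,\ \cV\be\be').$$
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The bulk.} We have $\max_iP_0(i\notin\cB)\to0$. By \eqref{mom} and Lemmas \ref{marg}(b) and \ref{sums}(a), $\sum_\cB\Ei\zeta_i^0(\zeta_i^0)'\toP I$. By \eqref{env} and \eqref{bias},
$$\sum_\cB\big(\Ei|\zeta_i-\zeta_i^0|^2+|\Ei\zeta_i|^2+\Ei|\zeta_i|^4\big)\leq\frac C{t_n}\sum_\cB\omega_i^2=O_P(\sqrt\Delta).$$
So the conditional covariance of $Z_n$ tends to $I$ and the conditional Lyapunov condition holds. Hence, for $\vartheta\in\mathbb R^3$,
\begin{equation}\label{bulk}
Z_n\tod Z,\qquad\sum_\cB\zeta_i\zeta_i'\toP I,\qquad\prod_\cB\Ei e^{\ii\vartheta'(\zeta_i-\Ei\zeta_i)}\toP e^{-\vartheta'I\vartheta/2}.
\end{equation}
The same holds with $\cB\cap\cJ$ in place of $\cB$. From \eqref{env}, \eqref{bias} and Lemma \ref{sums}(a) we also get $\sum_\cB F_i^2=O_P(1)$ and
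\begin{equation}\label{rest}
\sum_\cJ|\Ei\zeta_i|\leq\frac{C\Omega_\cJ}{\sqrt{t_n}},\qquad\sum_{\cJ\setminus\cB}\Ei F_i^2\leq o_P(1)+\frac C{t_n}\sum_\cJ\omega_i^{2k+2}\leq o_P(1)+\frac{C\Omega_\cJ^2}{t_n}.
\end{equation}
The first bound controls the compensator of $S_\cJ$. The second controls the martingale part and the quadratic variation outside $\cB$. This proves the first sentence of the proposition and (a).

\emph{Proof of (b).} Here $\max_i\omega_i^{k+1}=o_P(M_n)$ by Lemma \ref{sums}(b), so $\sum\omega_i^{2k+2}=o_P(M_n^2)$. In view of \eqref{rest}, it remains to show that $\lambda_n^{-1}\sum\Ei\zeta_i\toP B$. By \eqref{bias}, its last coordinate is $O_P(\sqrt\Delta)$ and its first two are $M_n^{-1}\Delta^{k+1}\sum f(X_{i-1})+O_P(\Delta)$. For $\nu>k+1$ we conclude by Lemma \ref{marg}(b). For $\nu=k+1$, the bound $n\Delta^{2\nu-1}\log^2n\geq c$ implies $n\Delta^\nu\to\infty$, and we conclude by \eqref{flead} and Lemmas \ref{marg}(b) and \ref{sums}(c).

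\emph{Proof of (c).} Now $M_n\to\infty$, that is, $n\Delta^\nu\to\infty$ and $\eta/\Delta\to0$. Fix $K>0$ and let
$$\cE:=\{i\leq n:X_{i-1}\leq K\eta\},\qquad\cC:=\{1,\dots,n\}\setminus(\cB\cup\cE).$$
We have $E_0|\cE|\leq CK^\nu$. On $\cB$ we have $X_{i-1}\geq\sqrt\Delta$, so $\cB$ and $\cE$ are disjoint for large $n$.

\emph{Step 1: the intensity of small observations.} Put $y_n:=e^{-\kappa_0\Delta}/s$ and $\iota_n:=K\eta/s\to0$. The series in \eqref{dens} lies between $1/\Gamma(\nu)$ and $e^{\tau y/s}/\Gamma(\nu)$. Hence, for all $x>0$ and $0<\xi\leq K$,
\begin{equation}\label{sandwich}
\frac{\xi^{\nu-1}}{ns^\nu\Gamma(\nu)}\,e^{-\iota_n-y_nx}\leq\eta\,\mathsf p_\Delta(x,\eta\xi)\leq\frac{\xi^{\nu-1}}{ns^\nu\Gamma(\nu)}\,e^{-(1-\iota_n)y_nx}.
\end{equation}
Apply Lemma \ref{marg}(c) at $y_n$ and at $(1-\iota_n)y_n$. Since $sy_n\to1$, we obtain
\begin{equation}\label{intensity}
\sup_{0<\xi\leq K}\Big|\sum_{i=1}^n\eta\,\mathsf p_\Delta(X_{i-1},\eta\xi)-c_\pi\xi^{\nu-1}\Big|\toP0.
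\end{equation}
By \eqref{sandwich}, each term of this sum is at most $C_K/(n\Delta^\nu)$. The indices in $\cB$ contribute at most $C_K\Delta^{-\nu}e^{-c/\sqrt\Delta}$, and those in $\cE$ at most $C_K|\cE|/(n\Delta^\nu)$. Both bounds tend to zero in probability. So \eqref{intensity} holds for the sum over $\cC$. Moreover, with probability tending to one, every $i\leq n$ with $X_i\leq K\eta$ belongs to $\cC$ and differs from $0$ and $n$.

\emph{Step 2: the marks.} We construct the chain $(X_i)$ together with independent Gamma variables $\tilde G_i$ of shape $\nu$ and unit scale. The variable $\tilde G_i$ is revealed at time $i$, independently of $X_i$ and of the past. If $X_i\leq K\eta$, set $X_{i+1}=s(\tilde G_i+G_i^*)$, where $G_i^*$ is a new Gamma variable whose shape is Poisson with mean $y_nX_i\leq\iota_n$. Otherwise draw $X_{i+1}$ without using $\tilde G_i$. The chain has the correct law, and for $i\notin\cE$ the conditional law of $X_i$ is unchanged in the enlarged filtration. The probability that some $G_i^*$, $i<n$, is nonzero is at most $CK^\nu\iota_n$. So, with probability tending to one,
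$$\Pi_n:=\sum_{i\in\cE}\delta_{(X_{i-1}/\eta,\,X_i/s)}=\sum_{i\in\cC,\ X_i\leq K\eta}\delta_{(X_i/\eta,\,\tilde G_i)}.$$

Let $\phi$ be bounded and continuous on $[0,K]\times[0,\infty)$. Put $Y_i:=\vartheta'(\zeta_i-\Ei\zeta_i)$ on $\cB$, $Y_i:=\phi(X_i/\eta,\tilde G_i)1_{\{X_i\leq K\eta\}}$ on $\cC$, and $Y_i:=0$ on $\cE$. By \eqref{bulk} and Step 1, the product of the conditional expectations of $e^{\ii Y_i}$ in the enlarged filtration converges in probability to
$$\chi:=\exp\Big(-\frac{\vartheta'I\vartheta}2+\int_0^KE\big[e^{\ii\phi(\xi,G_1)}-1\big]c_\pi\xi^{\nu-1}\de\xi\Big).$$
We use the principle of conditioning \cite{jak}: if, for an adapted array, this product converges in probability to a constant $\chi\neq0$, then $Ee^{\ii\sum Y_i}\to\chi$. It follows that $(Z_n,\Pi_n)$ converges in law to $(Z,\sum_{\xi_j\leq K}\delta_{(\xi_j,G_j)})$, with independent components.

\emph{Step 3: the score at a small observation.} Uniformly on $\cE$ we have $u_i\to\infty$. In $C^1$ with respect to $\theta$, we then have $u_i^{-k}\Phi\to(-a/2)^k$, $u_i^{-k-1}(\Psi+\log v)\to0$ and $r_k/\Delta\to a$. Also $s/\Delta\to v_0/2$. With $g=X_i/s$, definition \eqref{contrast} gives, again in $C^1$,
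$$u_i^{-k-1}\ell_i(\theta)=\frac{(-a/2)^k}{2v}\Big(\frac{v_0g}2-a\Big)^2+o(1)(1+g)^2.$$
The derivative of the main term with respect to $a$ at $\theta_0$ is $\psi(g)$, and this term is free of $\kappa$. The $v$-coordinate of $\zeta_i$ carries an additional factor $\sqrt\Delta$. Since $u_i^{k+1}=M_n(X_{i-1}/\eta)^{-k-1}$, we get
$$\zeta_i/\lambda_n=(X_{i-1}/\eta)^{-k-1}\big[\psi(g)\be+o(1)(1+g)^2\big],\qquad i\in\cE.$$
The limit of $\Pi_n$ has finitely many points, and none has $\xi=0$. By the continuous mapping theorem, $(Z_n,\lambda_n^{-1}\sum_\cE\zeta_i,\lambda_n^{-2}\sum_\cE\zeta_i\zeta_i')$ has the limit stated in (c), with both series restricted to $\xi_j\leq K$.

\emph{Step 4: removing the truncation.} Take $\epsilon_n=K\eta$, so that $\cJ=\cB\cup\cC$. By \eqref{tail}, \eqref{bulk} and \eqref{rest}, for every $y>0$,
\begin{equation}\label{negl}
\lim_{K\to\infty}\limsup_{n\to\infty}P_0\Big(\frac{|S_\cJ-Z_n|}{\lambda_n}+\frac{|\Sigma_\cJ-I|}{\lambda_n^2}>y\Big)=0.
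\end{equation}
Letting $K\to\infty$ in Step 3 proves (c).
\end{proof}

\begin{proof}[Proof of Theorems \ref{main}, \ref{critical} and \ref{trim}]
Suppose that $\Omega_\cJ=o_P(t_n)$, $S_\cJ=O_P(1)$ and $\sum_\cJ F_i^2=O_P(1)$. By Taylor's formula,
$$|\ell_i(\hat\theta_\cJ)-\ell_i(\theta_0)-U_\cJ'\zeta_i|\leq|U_\cJ|\,|\hat\theta_\cJ-\theta_0|\,F_i.$$
So Lemma \ref{expand}(b) gives
$$U_\cJ=-I^{-1}S_\cJ+o_P(1),\qquad L_\cJ=U_\cJ'IU_\cJ+o_P(1),\qquad T_\cJ=U_\cJ'\Sigma_\cJ U_\cJ+o_P(1).$$
The three hypotheses hold for the whole sample if $\lambda_n$ is bounded. Thus Theorem \ref{main}(i) follows from Proposition \ref{score}(a), and Theorem \ref{critical} follows from Proposition \ref{score}(b) and (c). In Theorem \ref{trim} we have $E_0\Omega_\cJ\leq Cn\Delta^{k+1}\epsilon_n^{-k}=o(\sqrt{t_n})$, so Proposition \ref{score}(a) applies again.

Now let $\lambda_n\to\infty$ and $\nu\notin\cN_k$. By Proposition \ref{score}, $|S_n|/\lambda_n$ converges in law to $|B|$ or to $|\cS|$, and this limit is almost surely positive. Fix $y>0$. On the intersection of $\{T_{p,n}\leq y\}$ with the event in Lemma \ref{coerc} we have $|U_n|^2\leq y/c$. There, for large $n$, the estimator is an interior point and the gradient vanishes at it. Lemma \ref{expand}(c) then gives
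$$|S_n|\leq\sqrt{y/c}\;O_P(1+\lambda_n/\sqrt{t_n})=o_P(\lambda_n).$$
Hence $P_0(T_{p,n}\leq y)\to0$.

For $L_{p,n}$, let $Q_n:=1+M_n/t_n+\sup_\theta|D_n\partial_\theta^2l_{p,n}D_n|$ and $\theta^*:=\theta_0-\epsilon D_nS_n/Q_n$, with $0<\epsilon\leq1$. Since $|D_nS_n|/Q_n\leq|S_n|/\lambda_n=O_P(1)$, the probability that $\theta^*\in\Theta$ is as close to one as we wish if $\epsilon$ is small. On this event Taylor's formula gives
$$L_{p,n}\geq2[l_{p,n}(\theta_0)-l_{p,n}(\theta^*)]\geq\epsilon|S_n|^2/Q_n.$$
As $Q_n=O_P(1+M_n/t_n)$ and $\lambda_n^2/(1+M_n/t_n)=\Lambda_n$, we obtain
\begin{equation}\label{Llow}
\Lambda_n/L_{p,n}=O_P(1).
\end{equation}
Since $\Lambda_n\geq\frac12\min(\lambda_n^2,M_n)\to\infty$, Theorem \ref{main}(ii) is proved.

If $\lambda_n\not\to0$, pass to a subsequence on which $\lambda_n\to\lambda\in(0,\infty]$. For $\lambda=\infty$ use (ii). For $\lambda<\infty$ and $\nu\notin\cN_k$, each limit in Theorem \ref{critical} dominates a mixture of $\chi_3^2$ laws with almost surely positive noncentrality; in case (ii) of that theorem, condition on $\cS$. So the limit is not $\chi_3^2$. This proves Theorem \ref{main}(iii).
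\end{proof}

\begin{proof}[Proof of Corollary \ref{barrier}]
If $\nu\neq k+1$, then $q_k(\nu)<2\nu-1$ by \eqref{q}. If $\nu=k+1$, then $\lambda_n^2=n\Delta^{2\nu-1}\log^2n$. So in (i) we have $\lambda_n\to\infty$ for every $k$.

In (ii), for $\nu>k+1$ we have $\lambda_n^2\leq n\Delta^p\to0$. For $\nu=k+1$ and $p=2k$ we have $\lambda_n^2=n\Delta^p\cdot\Delta\log^2n\to0$. For $\nu=k+1$ and $p=2k+1$, the design $n\Delta^p=1/\log n$ has $\lambda_n\to\infty$. For $\nu<k+1$, all the designs have $\lambda_n\to0$ if $q_k(\nu)\geq p$. Otherwise $\Delta=n^{-r}$ with $1/p<r<1/q_k(\nu)$ has $\lambda_n\to\infty$. In this range of $\nu$, the inequality $q_k(\nu)\geq p$ never holds for odd $p$, and for even $p$ it reads $\nu\geq p(p+2)/(2p+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
The lemmas also hold under $P_{\theta_1}$, with $\theta_1$ as the true value. The corresponding value of $M_n$ is eventually at most the null value, because $\nu_1>\nu$ and $\nu<k+1$. By passing to subsequences we may assume one of two cases:
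$$\text{(A)}\quad M_n=o(t_n),\text{ so that }\Lambda_n\sim\lambda_n^2;\qquad\text{(B)}\quad M_n\geq ct_n,\text{ so that }\Lambda_n\asymp M_n.$$

(i) In both cases $M_n=o(n)$. By Lemma \ref{expand}(a), $L_{p,n}/n$ tends in probability to $0$ under $P_0$, so $c_n^L=o(n)$. Under $P_{\theta_1}$ it tends to $v_1/v_0-1-\log(v_1/v_0)>0$.

(ii) Again $M_n=o(n)$, so $\hat v_{p,n}$ is consistent under both laws. By Lemma \ref{coerc}, $P_{\theta_1}(T_{p,n}\geq cn)\to1$ for some $c>0$. It remains to show that $T_{p,n}=o_P(n)$ under $P_0$. In case (A), Lemma \ref{expand}(b) and Proposition \ref{score} give
$$T_{p,n}\leq|U_n|^2\sum F_i^2=O_P\big((1+\lambda_n^2)^2\big)=o_P(n).$$
In case (B) we have $M_n=o(\sqrt n)$. The terms of \eqref{one} after the first two have conditional mean square norm at most $C(\omega_i+\omega_i^{2k+2})$, and $\sum\omega_i^{2k+2}=O_P(M_n^2)$. Hence
$$T_{p,n}\leq C(\hat v_{p,n}-v_0)^2\sum(1+\varepsilon_i^4)+O_P(t_n+M_n^2)=o_P(n),$$
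because $\sum(1+\varepsilon_i^4)=O_P(n+M_n^2)$.

(iii) Here $\lambda_n^2\geq\Lambda_n\to\infty$. We show that under $P_0$ most of $L_{p,n}$ comes from boundedly many terms, so that $T_{p,n}$ is at least of the order of $L_{p,n}^2$. Take $\epsilon_n=K\eta$, and let $\cE$ be the complement of $\cJ$. We claim that for every $y>0$
\begin{equation}\label{claim}
\lim_{K\to\infty}\limsup_{n\to\infty}P_0(L_\cJ>y\Lambda_n)=0.
\end{equation}
In case (A), Lemma \ref{expand}(b) gives $L_\cJ=S_\cJ'(I^{-1}+o_P(1))S_\cJ$, and the claim follows from \eqref{negl}. In case (B), use \eqref{global} with $\delta'I_b\delta\geq0$ and $\Xi(v)-\Xi(v_0)\geq c(v-v_0)^2$. We get
\begin{align*}
\tfrac12L_\cJ&\leq\sup_v\big[-c|\cJ|(v-v_0)^2+C(|A_n|+t_n)|v-v_0|\big]+2\|R^{(1)}\|+2\|R^{(2)}\|\\
&=O_P(1+t_n\Delta)+o_P(t_n)+2\|R^{(2)}\|.
\end{align*}
By \eqref{tail}, $E_0\|R^{(2)}\|\leq CK^{\nu-k-1}M_n$. This proves \eqref{claim}.

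By the definition of $L_\cJ$ and the Cauchy--Schwarz inequality,
$$L_{p,n}-L_\cJ\leq2\sum_\cE[\ell_i(\theta_0)-\ell_i(\hat\theta_{p,n})]\leq2\sqrt{|\cE|\,T_{p,n}}.$$
Let $\epsilon=(1-\gamma)/4$. By \eqref{Llow}, choose $y$ such that $P_0(L_{p,n}\leq2y\Lambda_n)<\epsilon$ for large $n$. By \eqref{claim}, choose $K$ such that $P_0(L_\cJ>y\Lambda_n)<\epsilon$ for large $n$. As $E_0|\cE|\leq CK^\nu$, choose $N$ with $P_0(|\cE|>N)<\epsilon$. Then $T_{p,n}>y^2\Lambda_n^2/(4N)$ with probability larger than $\gamma$, and so $c_n^T\geq c\Lambda_n^2$ for large $n$.

Under $P_{\theta_1}$, \eqref{one} bounds the conditional mean of $\|\ell_i\|^2$ by $C(1+\omega_i^{2k+2})$. Apply Lemma \ref{sums}(b) with $q=2k+2$, and note that $\Delta\log n\to0$. We obtain
$$T_{p,n}\leq4\sum\|\ell_i\|^2=O_P\big(n+(\Delta n^{1/\nu_1})^{2k+2}\big)=o_P(\Lambda_n^2).$$
This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{reversal}]
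For $\Delta=n^{-r}$ we have $M_n=n^{\beta(r)}$, where $\beta(r):=(k+1)(1/\nu-r)$. The function $\beta(r)-\max(1/2,1-r)$ is continuous and strictly decreasing. It is positive at $r=1/p$, by the assumption on $\nu$, and negative at $r=1/\nu$. For $r$ slightly below its zero we therefore have $1/p<r<1$ and $\max(1/2,1-r)<\beta(r)<1$. Then $\Lambda_n\sim M_n$, $\sqrt n=o(M_n)$ and $M_n=o(n)$. Also $(\Delta n^{1/\nu_1})^{k+1}=o(M_n)$ for every $\nu_1>\nu$. Parts (i) and (iii) of Theorem \ref{power} apply.
\end{proof}

\end{document}
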